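\documentclass[12pt]{article}
\usepackage[letterpaper,top=2cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Err}{\mathcal E_N}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Reservoir computing with finitely many Kuramoto oscillators:\\ a sharp logarithmic lower bound for Gaussian frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chiba, Taniguchi and Sumi use the order parameters of the infinite-dimensional Kuramoto model as a Fourier basis for reservoir computing, and suggest that $N$ oscillators supply $N$ harmonics. This paper determines the error of the best linear readout of $N$ oscillators with independent Gaussian frequencies. The input is smooth, and the run starts from independent samples of the synchronous state and lasts for a time $o(\log N)$. The readout is any $L^2$ kernel, which may depend on the frequencies but not on the initial phases of the run. The main result is an explicit asymptotic formula for the error. At a fixed supercritical coupling, the effective number of harmonics is only $\log N/\log\log N$: the worst-case error on the Sobolev ball of order $s$ is $(1+o(1))(\log\log N/\log N)^s$. For targets with a power-law Fourier tail, we compute the leading constant and show that it strictly decreases with the coupling. For these targets, therefore, the edge of bifurcation is the least favorable part of the synchronous phase.
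\end{abstract}

\section{Introduction}

A reservoir computer feeds a signal into a fixed dynamical system and trains only a linear map from the state to the output \cite{Jaeger}. Its design raises two questions: how large the system must be, and where its parameters should be placed. A popular answer to the second is to work near a phase transition, although numerical studies show that this is not always the best choice \cite{Carroll}.

Chiba, Taniguchi and Sumi \cite{CTS} introduced a model in which these questions can be treated mathematically. Their reservoir is the Kuramoto model, and the output is a linear combination of the $n$-th order parameters $r_n$. For infinitely many oscillators they found that $r_n(t)=c_ne^{in\eta(t)}$, where the phase $\eta$ is determined by the input. If no $c_n$ vanishes, then the first $M$ order parameters approximate a target as well as a Fourier sum of degree $M$. At the end of \cite[Section 4]{CTS} it is suggested that, in simulations, $M$ may be taken to be the number $N$ of oscillators. They also propose to place the coupling strength $K$ slightly above its critical value $K_c$, and call this principle \emph{the edge of bifurcation}. Other reservoirs built from Kuramoto oscillators appear in \cite{JNN,Jong}. We know of no earlier lower bound on the error of the reservoir of \cite{CTS} for finite $N$.

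The closest earlier work concerns averages of independent systems. Extending the capacity of Dambre et al.\ \cite{Dambre}, Hu et al.\ \cite{Hu} expressed the optimal error for finitely many features, averaged over independent shots, through noise-to-signal ratios. Our formula has the same shape. Nakamura et al.\ \cite{Nakamura} study infinite ensembles of independent reservoirs and ask what a finite ensemble can compute. In statistics, logarithmic rates are well known for deconvolution with a very smooth kernel \cite{CH,Fan}. For the Kuramoto model itself, there are results on the mean-field limit and the fluctuations around it \cite{Daido,Lancellotti,OG}.

These results do not decide our problem. The oscillators interact, and the readout ranges over an infinite-dimensional space with no bound on its norm. It might therefore cancel the fluctuation of one order parameter against those of others, or amplify a small signal created by the interaction. A limit theorem for fixed observables cannot exclude this. The purpose of this paper is to exclude it, and thereby to find the exact approximation rate.

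We treat Gaussian frequencies, one of the two cases simulated in \cite{CTS}. The input is smooth, the initial state is sampled from the synchronous state, and the error is measured on a window ending at a time $o(\log N)$. The readout may be adapted to the realized frequencies, but not to the initial phases of the test run. Sections \ref{sec:2} and \ref{sec:3} give the precise setting. With
\[
n_*:=\frac{\log N}{\log\log N},
\]
our contributions are the following.

\begin{itemize}
\item {\bf (Error formula)} We express the optimal error over all $L^2$ readouts in terms of the natural frequencies, up to a small explicit remainder (Theorem \ref{thm:main}). The formula holds for bounded couplings with $K-K_c\ge N^{-2/3}$.

\item {\bf (Sharp lower bound)} For all such couplings, the worst-case error on the Sobolev ball of order $s$ is at least $(1-o(1))n_*^{-s}$. Every fixed $K>K_c$ attains this bound (Corollary \ref{cor:minimax}). The choice $M=N$ would give $N^{-s}$. Even for the prediction of a sine wave, the error at a fixed $K>K_c$ decays more slowly than every power of $N$ (Section \ref{sec:5}).

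\item {\bf (Edge of bifurcation)} For a fixed $K>K_c$ and a target with a power-law Fourier tail, the leading constant of the error is an explicit, strictly decreasing function of $K$. If $K=K_c+N^{-\beta}$ with $0<\beta\le2/3$ and $1/\beta\notin\mathbb N$, then in the limit the harmonics below $1/\beta$ are reproduced and each higher harmonic is completely lost (Corollary \ref{cor:edge}).
\end{itemize}

\section{Kuramoto model}\label{sec:2}

After a rotation and a change of time scale, the natural frequencies have the density $g(\omega)=(2\pi)^{-1/2}e^{-\omega^2/2}$. The Kuramoto model \cite{Kuramoto} is
\begin{equation}\label{KM}
\dot\phi_j=\omega_j+\frac KN\sum_{k=1}^N\sin(\phi_k-\phi_j)
=\omega_j+K\Im(Re^{-i\phi_j}),\qquad R:=\frac1N\sum_{k=1}^Ne^{i\phi_k},
\end{equation}
and its critical coupling is $K_c=2/(\pi g(0))=\sqrt{8/\pi}$. We fix a number $K_1>K_c$. The letters $C,c$ denote positive constants that may depend on $K_1$ and, later, on the input.

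For $a>0$, the equation $\dot\phi=\omega-a\sin\phi$ has the invariant probability measure
\begin{equation}\label{rho}
\rho_*(x,\omega)=
\begin{cases}
\text{the point mass at }\arcsin(\omega/a),&|\omega|\le a,\\[1mm]
\dfrac1{2\pi}\dfrac{\sqrt{\omega^2-a^2}}{|\omega-a\sin x|},&|\omega|>a.
\end{cases}
\end{equation}
The oscillator is called \emph{locked} in the first case and \emph{drifting} in the second. The map $z\mapsto\frac{ia}2(z^{-1}-z)$ sends the right half of the unit disc conformally onto the upper half-plane. Its inverse $z(\omega)$ satisfies $|z(\omega)|\le a/(2\Im\omega)$ and has the continuous boundary values
\[
z(\omega)=e^{i\arcsin(\omega/a)}\quad(|\omega|\le a),\qquad
z(\omega)=\frac{ia\operatorname{sgn}\omega}{|\omega|+\sqrt{\omega^2-a^2}}\quad(|\omega|>a).
\]
The density in \eqref{rho} is the Poisson kernel at $z(\omega)$. Hence $\int e^{inx}\rho_*(x,\omega)\,dx=z(\omega)^n$ for all real $\omega$ and $n\ge0$. We put
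\[
c_n=c_{-n}:=\int_{\mathbb R}z(\omega)^ng(\omega)\,d\omega,\qquad r_*:=c_1,\qquad p:=\int_{-a}^ag(\omega)\,d\omega .
\]
The measure $\rho_*g$ is the synchronous steady state of the infinite-dimensional model when $a=Kr_*$, and then $p$ is the fraction of locked oscillators. See \cite{Chiba,DFG} for its stability. The size of $c_n$ follows from classical Bessel integrals.

\begin{lem}\label{lem:cn}
For $K>K_c$, the equation $a=Kr_*$ has a unique positive solution. It increases continuously and strictly from $0$ to $\infty$ with $K$. For $K_c<K\le K_1$ and $n\ge1$,
\begin{equation}\label{cn}
C^{-1}(K-K_c)\le a^2\le C(K-K_c),\qquad
C^{-n}\Big(\frac a{\sqrt n}\Big)^n\le c_n\le C^n\Big(\frac a{\sqrt n}\Big)^n.
\end{equation}
\end{lem}

\begin{proof}
We have $z(\omega)^n=\int_0^\infty e^{i\omega t}nJ_n(at)\,dt/t$ for $\Im\omega\ge0$, and the integral converges absolutely \cite[\S13.2]{Watson}. Integrating against $g$ and using \cite[\S13.3]{Watson}, we obtain
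\[
c_n=\int_0^\infty e^{-t^2/2}\,\frac{nJ_n(at)}t\,dt
=\frac{\Gamma(\frac n2+1)}{n!}\Big(\frac a{\sqrt2}\Big)^n\,{}_1F_1\Big(\frac n2;n+1;-\frac{a^2}2\Big).
\]
By Euler's integral, the last factor is $\E e^{-a^2B_n/2}$, where $B_n\in(0,1)$ has the beta distribution with parameters $n/2$ and $n/2+1$. The equation $a=Kc_1$ thus reads $K_c/K=\E e^{-a^2B_1/2}$. Together with $a\le K$, this gives the assertions on $a$. Since $e^{-a^2/2}\le\E e^{-a^2B_n/2}\le1$, Stirling's formula gives the bounds on $c_n$.
\end{proof}

From now on $K_c<K\le K_1$ and $a=Kr_*$. We also need to know that a small change of the mean field changes $c_n$ by a small \emph{relative} amount. For a continuous function $S:[0,t_1]\to\mathbb C$, let $\phi^S(t;x,\omega)$ solve
\[
\dot\phi=\omega+K\Im(Se^{-i\phi}),\qquad\phi(0)=x,
\]
and put $P_n[S](t):=\iint e^{in\phi^S(t;x,\omega)}\rho_*g\,dx\,d\omega$ and $\delta_S:=\sup|S-r_*|$. The next proof uses the analytic continuation in $\omega$ of Ott and Antonsen \cite{OA}.

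\begin{lem}\label{lem:forced}
If $\delta_S\le r_*$, then $|P_n[S](t)-c_n|\le te^{K_1t}\,C^nc_n\,\delta_S/r_*$ for all $n\ge1$.
\end{lem}

\begin{proof}
The function $\zeta=e^{i\phi^S}$ solves $\dot\zeta=i\omega\zeta+\frac K2(S-\overline S\zeta^2)$. Consider this equation for $y:=\Im\omega\ge0$ and $|\zeta(0)|\le1$. Since
\begin{equation}\label{mod}
\frac d{dt}|\zeta|^2=-2y|\zeta|^2+K\Re(S\overline\zeta)(1-|\zeta|^2),
\end{equation}
the solution stays in the closed unit disc. It depends holomorphically on $\zeta(0)$ and on $\omega$. Let $Z(t,\omega)$ be the solution with initial value $z(\omega)$. Poisson's formula gives $P_n[S](t)=\int_{\mathbb R}Z(t,\omega)^ng(\omega)\,d\omega$. By Cauchy's theorem,
\[
P_n[S](t)-c_n=\int_{\Im\omega=y}(Z^n-z^n)\,g(\omega)\,d\omega\qquad(y>0).
\]
On this line $|z|\le a/y$. Also $|Z|\le a/y$, by \eqref{mod} and $K|S|\le2a$. As $z$ is an equilibrium for $S\equiv r_*$, we have
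\[
\frac d{dt}(Z-z)=\Big(i\omega-\frac a2(Z+z)\Big)(Z-z)+\frac K2\Big(S-r_*-(\overline S-r_*)Z^2\Big),
\]
so that $|Z-z|\le K\delta_Ste^{at}$. The integral of $|g|$ over the line is $e^{y^2/2}$. Therefore
\[
|P_n[S](t)-c_n|\le n(a/y)^{n-1}e^{y^2/2}K\delta_Ste^{at}.
\]
Take $y=\sqrt n$ and use \eqref{cn} and $K/a=1/r_*$.
\end{proof}

\section{Reservoir computing with $N$ oscillators}\label{sec:3}

The finite reservoir of \cite{CTS}, with mean frequency $\Omega$ and input $\alpha u(t)$, is
\begin{equation}\label{KMinput}
\dot\theta_j=\alpha u(t)+\Omega+\omega_j+\frac KN\sum_{k=1}^N\sin(\theta_k-\theta_j).
\end{equation}
Its solutions are $\theta_j=\eta+\phi_j$, where $\phi_j$ solves \eqref{KM} and $\eta(t):=\Omega t+\alpha\int_0^tu(t')\,dt'$. We let $N\to\infty$ under the following assumptions.
\begin{enumerate}
\item[(A1)] $\Omega$, $\alpha$ and $u$ are fixed, $u$ and all its derivatives are bounded, and $\Omega_0:=\inf\dot\eta>0$.
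\item[(A2)] The coupling $K$ may depend on $N$, and $K_c+N^{-2/3}\le K\le K_1$.
\item[(A3)] The pairs $(x_j,\omega_j)$, where $x_j:=\theta_j(0)$, are independent with law $\rho_*g$.
\item[(A4)] The test window $[t_0,t_1]$ may depend on $N$. It satisfies $0\le t_0<t_1=o(\log N)$, and $\eta(t_1)-\eta(t_0)$ is a multiple of $2\pi$.
\end{enumerate}
We write $\Pp_\omega$ and $\E_\omega$ for probability and expectation conditional on all the frequencies. For a function $f$ on the circle, $f_n$ are its Fourier coefficients, and
\[
\|f\|_2^2:=\sum_n|f_n|^2,\qquad \tau_f(x)^2:=\sum_{|n|>x}|f_n|^2.
\]

\noindent{\bf The readout and its error.}
As in \cite{CTS}, a readout is a real square-integrable Borel function $W$ on the circle. Its output is
\[
y_W(t):=\frac1N\sum_{j=1}^NW(\theta_j(t)).
\]
For a trigonometric polynomial $W=\sum w_ne^{in\theta}$, this is $\sum w_nr_n$ with $r_n:=N^{-1}\sum_je^{in\theta_j}$. The targets are the functions $f(\eta(t))$ with real $f\in L^2$. If $\eta$ makes one revolution in the window, then every real square-integrable target has this form.

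Let $\mu$ be the probability measure on $[t_0,t_1]$ proportional to $\dot\eta\,dt$. For functions of time and of the initial phases, put $\langle X,Y\rangle:=\E_\omega\int X\overline Y\,d\mu$, with norm $\|\cdot\|$. The functions $e_n:=e^{in\eta}$ are orthonormal. We study
\begin{equation}\label{error}
\Err(f):=\inf_W\|y_W-f\circ\eta\|.
\end{equation}
This quantity depends on the frequencies. It bounds from below the root mean square error, on a fresh run, of any readout trained on the same oscillators. The training may use any method and any number of other runs, and it may know $f$, $u$ and all $\omega_j$.

\medskip
\noindent{\bf The decoupled reservoir.}
Following the usual coupling method for mean-field systems \cite{Sznitman}, we compare \eqref{KMinput} with
\[
\phi_j^0(t):=\phi^{r_*}(t;x_j,\omega_j),\qquad\theta_j^0:=\eta+\phi_j^0.
\]
The corresponding quantities are denoted by $R^0$, $r_n^0$ and $y_W^0$. For $n\ge0$, define
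\begin{equation}\label{loss}
\hat c_n:=\frac1N\sum_jz(\omega_j)^n,\qquad
v_n:=\frac1N\sum_j\big(1-|z(\omega_j)|^{2n}\big),\qquad
\ell_n:=\frac{v_n}{v_n+N|\hat c_n|^2},
\end{equation}
and set $\hat c_{-n}=\overline{\hat c_n}$, $v_{-n}=v_n$, $\ell_{-n}=\ell_n$. We call $\ell_n$ the \emph{loss} of the $n$-th harmonic.

Under $\Pp_\omega$, the phases $\phi_j^0(t)$ are independent and their joint law does not depend on $t$. Every element of $\mathcal T_n:=\operatorname{span}\{e_n,r_n^0\}$ is $e_n$ times a function of these phases. Hence the spaces $\mathcal T_n$, $n\in\mathbb Z$, are mutually orthogonal, and for every $t$ and $\lambda,\lambda'\in\mathbb C$,
\begin{equation}\label{gram}
\E_\omega|\lambda e_n(t)+\lambda'r_n^0(t)|^2=|\lambda+\lambda'\hat c_n|^2+|\lambda'|^2v_n/N.
\end{equation}
In particular, $\|r_n^0\|^2=|\hat c_n|^2+v_n/N$, and the squared distance from $e_n$ to the span of all $r_m^0$ is $\ell_n$.

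\section{Approximation ability}\label{sec:4}

Our main result says that no readout gains from the interaction more than a small remainder. Assumptions (A1)--(A4) are in force for the rest of the paper.

\begin{thm}\label{thm:main}
There are events $G_N$, determined by the frequencies, such that $\Pp(G_N)\to1$ and, on $G_N$, every real $f\in L^2$ satisfies
\begin{equation}\label{main}
\bigg|\,\Err(f)-\Big(\sum_{n\in\mathbb Z}\ell_n|f_n|^2\Big)^{1/2}\bigg|
\le N^{-1/50}\|f\|_2+2\tau_f(N^{1/40}).
\end{equation}
\end{thm}

\begin{rem}
(a) The upper bound is attained by a readout of degree at most $N^{1/40}$. Thus all our results also hold for readouts of degree at most $N$, which are those of the algorithm in \cite{CTS}.

(b) The theorem does not cover times of order $\log N$ or longer. Nor does it cover a readout fitted to an earlier part of the test run itself, as in the simulations of \cite{CTS}, since such a readout depends on the initial phases.
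\end{rem}

\begin{cor}\label{cor:minimax}
Let $s>0$, and let $\mathcal B_s$ be the set of real $f$ with $\sum|n|^{2s}|f_n|^2\le1$. For every $\varepsilon>0$, with probability tending to one,
\[
\sup_{f\in\mathcal B_s}\Err(f)\ge(1-\varepsilon)\Big(\frac{\log\log N}{\log N}\Big)^s.
\]
If $K>K_c$ is fixed, then $n_*^s\sup_{\mathcal B_s}\Err\to1$ in probability.
\end{cor}

\begin{cor}[\textbf{edge of bifurcation}]\label{cor:edge}
Fix a real $f\in L^2$. The following limits hold in probability.
\begin{enumerate}[\rm(i)]
\item If $K>K_c$ is fixed and $\tau_f(x)\sim Ax^{-s}$ as $x\to\infty$, with $A,s>0$, then
\[
n_*^{2s}\,\Err(f)^2\longrightarrow A^2\Phi(K),\qquad
\Phi(K):=\int_0^\infty\frac{1-p}{1-p+px}\,e^{-x}\,dx.
\]
The function $\Phi$ decreases strictly from $1$ to $0$ on $(K_c,\infty)$.
\item If $K=K_c+N^{-\beta}$, where $0<\beta\le2/3$ and $1/\beta\notin\mathbb N$, then $\Err(f)\to\tau_f(1/\beta)$.
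\end{enumerate}
\end{cor}

Part (i) applies to the square wave with $s=1/2$ and to the triangle wave with $s=3/2$.

We prove Theorem \ref{thm:main} through three lemmas. We write $X\lesssim Y$ if $X\le N^{o(1)}Y$, where the $o(1)$ is deterministic. It may depend on the order $\nu$ of a derivative or a moment, but it is uniform in $t\le t_1$, in the oscillators, in the harmonics and in $f$ and $W$. For example, $\log N$, $e^{Ct_1}$ and $C^{n_*}$ are all $\lesssim1$. We always take $N$ large, and we put
\[
L:=N^{1/40},\qquad M:=L^4,\qquad b_n^2:=c_n^2+\frac1N,\qquad\|W\|_b^2:=\sum_nb_n^2|w_n|^2 .
\]
Note that $\|W\|_2\le\sqrt N\|W\|_b$, and that $b_n^2\le2/N$ for $|n|>L$ by \eqref{cn}. Finally, let
\[
\delta:=\sup_{t\le t_1}\Big(|R-r_*|+\max_j|\phi_j-\phi_j^0|\Big),\qquad
Q:=|R^0(0)-r_*|^2+\int_0^{t_1}|\dot R^0|^2\,dt.
\]

The first lemma compares the two reservoirs up to the harmonic $M$. The obvious bound $|r_n-r_n^0|\le|n|\delta$ is not enough, because $r_n^0$ itself is only of size about $N^{-1/2}$ for most $n$.

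\begin{lem}\label{lem:low}
We have $\delta\lesssim Q^{1/2}$, and $\E Q^\nu\lesssim N^{-\nu}$ for each $\nu\in\mathbb N$. Moreover,
\begin{equation}\label{lowsum}
\E\sum_{|n|\le M}b_n^{-2}\|r_n-r_n^0\|^2\lesssim N^{-1/3}.
\end{equation}
\end{lem}

\begin{proof}
Write $\phi^0=\phi^{r_*}$. For any $S$,
\begin{equation}\label{diff}
\frac d{dt}(\phi^S-\phi^0)=K\Im\big((S-r_*)e^{-i\phi^S}\big)-a(\sin\phi^S-\sin\phi^0).
\end{equation}
We have $\phi_j=\phi^R(\,\cdot\,;x_j,\omega_j)$ and $|R-r_*|\le|R^0-r_*|+\max_j|\phi_j-\phi_j^0|$. Gronwall's inequality therefore gives $\delta\lesssim\sup|R^0-r_*|\lesssim Q^{1/2}$. By stationarity, $R^0(0)-r_*$ and $\dot R^0(t)$ are averages of $N$ independent centered variables, bounded by $2$ and by $|\omega_j|+K_1$ respectively. Their moments of order $2\nu$ are $O(N^{-\nu})$, and Minkowski's inequality gives the bound on $\E Q^\nu$.

Next let $n\ge1$. Equation \eqref{diff} first gives $|\phi^S-\phi^0|\lesssim\delta_S$. Linearizing it, we then get
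\[
\phi^S(t)-\phi^0(t)=K\int_0^te^{-a\int_{t'}^t\cos\phi^0}\,
\Im\big((S(t')-r_*)e^{-i\phi^0(t')}\big)\,dt'+O(N^{o(1)}\delta_S^2).
\]
Consequently, uniformly in $(x,\omega)$ and $S$,
\begin{equation}\label{taylor}
e^{in\phi^S(t)}-e^{in\phi^0(t)}=\int_0^tA_n(t,t';x,\omega)[S(t')-r_*]\,dt'+O(N^{o(1)}n^2\delta_S^2).
\end{equation}
Here $A_n$ is a real-linear map of $\mathbb C$ with norm $\lesssim n$, and it does not depend on $S$.

Put $S=R$ and integrate \eqref{taylor} against the signed measure $\Lambda$, defined as the empirical measure of the pairs $(x_j,\omega_j)$ minus $\rho_*g$. This yields
\[
|r_n-r_n^0|\lesssim|P_n[R]-c_n|+\delta\int_0^t|\Lambda(A_n(t,t'))|\,dt'+n^2\delta^2.
\]
Since $A_n$ is deterministic, $\E|\Lambda(A_n(t,t'))|^4\lesssim n^4N^{-2}$. By the Cauchy--Schwarz inequality, the last two terms have mean square $\lesssim n^4N^{-2}$. By (A2) and \eqref{cn}, $r_*\ge cN^{-1/3}$, so the moment bounds give $\Pp(\delta>r_*)\le N^{-2}$. Outside this event Lemma \ref{lem:forced} applies. We obtain
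\[
\E\|r_n-r_n^0\|^2\lesssim n^4N^{-2}+N^{-1/3}C^nc_n^2 .
\]
Hence the left side of \eqref{lowsum} is
\[
\lesssim\frac{M^5}N+N^{-1/3}\sum_{n\ge1}C^n\min(1,Nc_n^2).
\]
Here $M^5/N=N^{-1/2}$. The terms with $n\le2n_*$ have sum $\lesssim1$. Since $c_n^2\le(C/n)^n$, the other terms have sum $\lesssim N^{-1}$.
\end{proof}

Let $D:=\{j:|\omega_j|\ge2K_1\}$, a set of drifting oscillators. Put $q:=\#D/N$ and $q_0:=\frac12\Pp(|\omega_1|\ge2K_1)$. We define $G_N$ by the conditions
\begin{gather}
\max_j|\omega_j|\le\log N,\qquad q\ge q_0,\qquad
\max_{|n|\le N}|\hat c_n-c_n|\le N^{-1/2}\log N,\label{G1}\\
\sum_{|n|\le M}b_n^{-2}\|r_n-r_n^0\|^2\le N^{-1/4},\qquad
\Pp_\omega(Q>N^{-2/3})\le N^{-4}.\label{G2}
\end{gather}
The Gaussian tail bound, Hoeffding's inequality, and Lemma \ref{lem:low} with Markov's inequality show that $\Pp(G_N)\to1$. For $j\in D$ we have $|z(\omega_j)|\le1/2$. Thus, on $G_N$,
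\begin{equation}\label{G3}
v_n\ge\tfrac34q_0\quad(n\ne0),\qquad b_n\lesssim\|r_n^0\|\lesssim b_n\quad(|n|\le N).
\end{equation}
Until the end of the proof of Theorem \ref{thm:main}, we fix frequencies in $G_N$.

The comparison in Lemma \ref{lem:low} breaks down for very high harmonics. We treat these by integration by parts, for which we need a cutoff. Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$, and put
\[
\chi:=\big(1-\psi(L^3(t-t_0))\big)\big(1-\psi(L^3(t_1-t))\big)\,\psi(N^{2/3}Q),
\qquad\|X\|_\chi:=\|\chi^{1/2}X\|.
\]
Then $\delta\lesssim N^{-1/3}$ wherever $\chi\ne0$. Also, $\chi=1$ except on a set of times of $\mu$-measure $O(L^{-3})$ and an event of $\Pp_\omega$-probability at most $N^{-4}$.

\begin{lem}\label{lem:high}
For every $\nu\in\mathbb N$, the bound
\[
|\langle e^{in\theta_j},\chi e^{im\vartheta}\rangle|\le C_\nu|n|^{-\nu}
\]
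holds in each of the following cases:
\begin{enumerate}[\rm(a)]
\item $j,k$ are arbitrary, $\vartheta\in\{\eta,\theta_k,\theta_k^0\}$, $|n|\ge M$ and $|m|\le|n|/L$;
\item $j\in D$, $\vartheta=\theta_k$ with $k\ne j$, $|n|\ge L$ and $|m|\le\sqrt N|n|$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\partial=\partial/\partial x_j$. We first show that, for all initial phases and all $\nu\ge1$,
\begin{equation}\label{deriv}
\partial\phi_j\gtrsim1,\qquad|\partial^\nu\phi_j|\lesssim1,\qquad|\partial^\nu\phi_k|\lesssim N^{-1}\quad(k\ne j).
\end{equation}
Give $\mathbb R^N$ the norm $\max(|X_j|,N\max_{k\ne j}|X_k|)$. The $\nu$-th derivative of the vector field \eqref{KM}, applied to vectors $X^1,\dots,X^\nu$, has the $k$-th component
\[
\frac KN\sum_l\sin^{(\nu)}(\phi_l-\phi_k)\,(X^1_l-X^1_k)\cdots(X^\nu_l-X^\nu_k).
\]
For unit vectors, each difference is at most $2$ in modulus, and at most $2/N$ if $j\notin\{k,l\}$. So this multilinear map has norm at most $2^{\nu+1}K$. Gronwall's inequality and induction on $\nu$ give the upper bounds in \eqref{deriv}. Next, $\partial\phi_j$ starts at $1$ and solves a scalar linear equation whose coefficient is at most $K$ in modulus and whose forcing is $\lesssim N^{-1}$. Hence $\partial\phi_j\ge\frac12e^{-K_1t_1}$, which proves \eqref{deriv}.

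Similarly $|\partial^\nu\phi_j^0|\lesssim1$, while $\partial\phi_k^0=0$ for $k\ne j$. By \eqref{G1}, this gives $|\partial^\nu Q|\lesssim N^{-1}$, and so $|\partial^\nu\chi|\lesssim1$. Differentiating the equations in time, we also see from \eqref{G1} that all time derivatives of $\eta$, $\theta_k$ and $\theta_k^0$ are $\lesssim1$.

Put $h:=n\theta_j-m\vartheta$. We use the following consequence of repeated integration by parts, in the variable $x_j$ on the circle, or in the variable $t$ with an amplitude of compact support. If $|h'|\gtrsim|n|$, all derivatives of $h$ are $\lesssim|n|$, and $|A^{(\nu)}|\lesssim B^\nu$ for all $\nu\ge0$ with some $B\ge1$, then
\begin{equation}\label{ibp}
\Big|\int Ae^{ih}\Big|\lesssim(B/|n|)^\nu\qquad\text{for every }\nu.
\end{equation}
We shall have $B\le|n|^{3/4}$ and $|n|\ge N^{1/40}$, so \eqref{ibp} implies a bound of the required form.

In case (b), fix $t$ and all initial phases but $x_j$. By \eqref{deriv}, $|m\partial^\nu\theta_k|\lesssim|n|/\sqrt N$, so $h$ satisfies the hypotheses. Since $|\omega_j|\ge2a$, the amplitude $\chi\rho_*(x_j,\omega_j)$ satisfies them with $B=1$.

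In case (a), we split according to the initial velocity $V:=\omega_j-a\sin x_j$ of $\phi_j^0$. Put $V_0:=\frac18\Omega_0e^{-K_1t_1}$, so that $V_0\gtrsim1$, and insert $1=\psi(V/V_0)+(1-\psi(V/V_0))$.

\smallskip
\textbf{(I)} In the first part $|V|\le2V_0$. As $\ddot\phi_j^0=-a\dot\phi_j^0\cos\phi_j^0$, we have $|\dot\phi_j^0|\le\Omega_0/4$ on $[0,t_1]$. By \eqref{diff}, $|\dot\phi_j-\dot\phi_j^0|\le K\delta$. Hence $\dot\theta_j\ge\Omega_0/2$ wherever $\chi\ne0$. Fix all the initial phases and integrate in $t$. Since $|m|\le|n|/L$, the phase $h$ satisfies the hypotheses. The amplitude $\chi\dot\eta$ satisfies them with $B=L^3\le|n|^{3/4}$.

\smallskip
\textbf{(II)} The second part vanishes almost surely if $|\omega_j|\le a$, because then $V=0$. If $|\omega_j|>a$, integrate in $x_j$. The amplitude is
\[
\chi\,\big(1-\psi(V/V_0)\big)\frac{\sqrt{\omega_j^2-a^2}}{2\pi|V|}.
\]
It is supported in $|V|\ge V_0$, so we may take $B=1$. The hypotheses on $h$ follow from \eqref{deriv} and $|m|\le|n|/L$.
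\end{proof}

The third lemma shows that the low harmonics see the two reservoirs as almost the same, and that large weights cannot cancel one another. Let $\mathcal T:=\bigoplus_{|m|\le L}\mathcal T_m$.

\begin{lem}\label{lem:test}
For every trigonometric polynomial $W$ and every $\Psi\in\mathcal T$,
\begin{align}
\|(1-\chi)\Psi\|&\le CL^{-1}\|\Psi\|,\label{T1}\\
|\langle y_W,\chi\Psi\rangle-\langle y_W^0,\Psi\rangle|&\lesssim L^{-1}\|W\|_b\|\Psi\|,\label{T2}\\
\|W\|_b&\lesssim\|y_W\|_\chi.\label{T3}
\end{align}
\end{lem}

\begin{proof}
By \eqref{gram} and orthogonality, $\E_\omega|\Psi(t)|^2\le(2L+1)\|\Psi\|^2$ for every $t$. By \eqref{gram} and \eqref{G3}, we can write $\Psi$ as a combination of $e_m$ and $r_m^0$, $|m|\le L$, with coefficients at most $C\sqrt N\|\Psi\|$ in modulus (recall $r_0^0=e_0$). In particular, $\sup|\Psi|\le CL\sqrt N\|\Psi\|$. Thus
\[
\|(1-\chi)\Psi\|^2\le C\big(L\cdot L^{-3}+L^2N\cdot N^{-4}\big)\|\Psi\|^2,
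\]
which is \eqref{T1}.

For \eqref{T2}, let $W'$ be the part of $W$ with $|n|\le M$. We have $|w_n|\le\sqrt N\|W\|_b$. By Lemma \ref{lem:high}(a) with $\nu$ large,
\[
|\langle y_{W-W'},\chi\Psi\rangle|\le C_\nu LN\sum_{|n|>M}|n|^{-\nu}\,\|W\|_b\|\Psi\|\le L^{-1}\|W\|_b\|\Psi\|.
\]
By \eqref{G2}, \eqref{G3} and the Cauchy--Schwarz inequality,
\begin{equation}\label{close}
\|y_{W'}-y_{W'}^0\|\le N^{-1/8}\|W\|_b,\qquad\|y_{W'}^0\|\lesssim\|W\|_b.
\end{equation}
Now \eqref{T2} follows from \eqref{T1} and $\langle y_{W'}^0,\Psi\rangle=\langle y_W^0,\Psi\rangle$.

For \eqref{T3}, let $U$ be the part of $W$ with $|n|>L$. First apply \eqref{T2} with $\Psi=y^0_{W-U}$. Then $\langle y_W^0,\Psi\rangle=\|\Psi\|^2$, and we get
\begin{equation}\label{lowpart}
\|W-U\|_b\lesssim\|\Psi\|\lesssim\|y_W\|_\chi+L^{-1}\|W\|_b.
\end{equation}
To estimate $U$, we test the output against $X:=\sum_{j\in D}U(\theta_j)$. Let $j\in D$, $k\ne j$ and $|n|>L$. For every $m$ and $\nu$,
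\[
|\langle e^{im\theta_k},\chi e^{in\theta_j}\rangle|\le C_\nu(|m|+|n|)^{-\nu}.
\]
Indeed, if $|m|\le\sqrt N|n|$, then $|m|\le|n|^{21}$ and Lemma \ref{lem:high}(b) applies. Otherwise Lemma \ref{lem:high}(a) applies with $(j,n)$ and $(k,m)$ exchanged. Summing over $m$ and $n$ gives
\begin{equation}\label{offdiag}
|\langle W(\theta_k),\chi U(\theta_j)\rangle|\le N^{-2}\|W\|_2\|U\|_2.
\end{equation}

For $k=j$, put $\gamma_l:=\langle e^{il\theta_j},\chi\rangle$. Lemma \ref{lem:high}(b) with $m=0$ gives $|\gamma_l|\le C_\nu|l|^{-\nu}$ for $|l|\ge L$. For $|l|<L$, comparison with $\langle e^{il\theta_j^0},1\rangle=\mathbf 1_{l=0}$ gives
\[
|\gamma_l-\mathbf 1_{l=0}|\lesssim LN^{-1/3}+L^{-3}+N^{-4}\lesssim L^{-3}.
\]
Hence $\sum_l|\gamma_l-\mathbf 1_{l=0}|\le L^{-1}$, and Young's inequality yields
\begin{equation}\label{diag}
\big|\langle W(\theta_j),\chi U(\theta_j)\rangle-\|U\|_2^2\big|\le L^{-1}\|W\|_2\|U\|_2.
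\end{equation}

Sum \eqref{offdiag} and \eqref{diag} over $j$ and $k$, once as they stand and once with $U$ in place of $W$. We obtain
\[
\big|\langle y_W,\chi X\rangle-q\|U\|_2^2\big|\le2L^{-1}\|W\|_2\|U\|_2,\qquad\|X\|_\chi^2\le2N\|U\|_2^2.
\]
Therefore $q_0\|U\|_2\le\sqrt{2N}\|y_W\|_\chi+2L^{-1}\|W\|_2$. Dividing by $\sqrt N$, we find
\[
\|U\|_b\le C\|y_W\|_\chi+CL^{-1}\|W\|_b.
\]
Add this to \eqref{lowpart} and absorb the term $N^{o(1)}L^{-1}\|W\|_b$ into the left side.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Both quantities on the left of \eqref{main} are $1$-Lipschitz in $f\in L^2$. So it suffices to show that, for $f$ of degree at most $L$, their difference is $\lesssim L^{-1}\|f\|_2$. Define the real readout $W_*$ and the residual $\Psi$ by
\[
W_*(\theta):=\sum_{|n|\le L}\frac{f_n\overline{\hat c_n}}{|\hat c_n|^2+v_n/N}\,e^{in\theta},\qquad
\Psi:=f\circ\eta-y_{W_*}^0.
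\]
Then $y^0_{W_*}$ is the orthogonal projection of $f\circ\eta$ onto the span of the $r_n^0$. Thus $\Psi\in\mathcal T$ is orthogonal to every $r_n^0$, and
\[
\langle f\circ\eta,\Psi\rangle=\|\Psi\|^2=\sum_n\ell_n|f_n|^2\le\|f\|_2^2.
\]
By \eqref{G3}, $\|W_*\|_b\lesssim\|y_{W_*}^0\|\le\|f\|_2$. Hence \eqref{close} gives the upper bound
\[
\Err(f)\le\|\Psi\|+N^{-1/8+o(1)}\|f\|_2.
\]

For the lower bound, we claim that every trigonometric polynomial $W$ satisfies
\begin{equation}\label{lower}
\|y_W-f\circ\eta\|_\chi\ge\|\Psi\|-N^{o(1)}L^{-1}\|f\|_2.
\end{equation}
This is clear if $\Psi=0$ or if the left side exceeds $\|f\|_2$. Otherwise $\|y_W\|_\chi\le2\|f\|_2$, and \eqref{T3} gives $\|W\|_b\lesssim\|f\|_2$. Since $\langle y_W^0,\Psi\rangle=0$, the estimates \eqref{T1} and \eqref{T2} show that
\[
\|y_W-f\circ\eta\|_\chi\|\Psi\|\ge|\langle f\circ\eta-y_W,\chi\Psi\rangle|
\ge\|\Psi\|^2-N^{o(1)}L^{-1}\|f\|_2\|\Psi\|.
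\]
This proves \eqref{lower}.

Finally, by Lemma \ref{lem:high}(a) with $m=0$, the image of the measure $\chi\,d\Pp_\omega\,d\mu$ under each $\theta_j$ has summable Fourier coefficients, and hence a bounded density. So $W\mapsto y_W$ is continuous from $L^2$ to the seminorm $\|\cdot\|_\chi$, and \eqref{lower} extends to all $W\in L^2$. Since $\|\cdot\|\ge\|\cdot\|_\chi$, the proof is complete.
\end{proof}

For the corollaries we need the behavior of the losses. Beyond $n_*$, the infinite-dimensional signal $c_n$ is negligible. What remains is the sampling error of the locked oscillators, which rotates with $\eta$ and serves as a signal, and that of the drifting oscillators, which acts as noise. At a fixed coupling, both are of order $N^{-1/2}$.

\begin{lem}\label{lem:loss}
Let $0<\varepsilon<1$.
\begin{enumerate}[\rm(i)]
\item If $K>K_c$ is fixed, then on $G_N$ we have $\ell_n\le N^{-\varepsilon/2}$ for $|n|\le(1-\varepsilon)n_*$, and $\ell_n\ge c(\log N)^{-2}$ for $(1+\varepsilon)n_*<|n|\le N$.
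\item Suppose that $K$ converges as $N\to\infty$, and let $p_\infty\in[0,1)$ be the limit of $p$. Let $(\pi_n)$ be deterministic probability weights on $n>(1+\varepsilon)n_*$, depending on $N$, with $\max_n\pi_n\to0$. Then, for every continuous function $F$ on $[0,1]$,
\[
\sum_n\pi_nF(\ell_n)\longrightarrow\int_0^\infty F\Big(\frac{1-p_\infty}{1-p_\infty+p_\infty x}\Big)e^{-x}\,dx\qquad\text{in probability}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
By \eqref{cn}, $Nc_n^2\le N^{-\varepsilon+o(1)}$ uniformly for $n>(1+\varepsilon)n_*$. If $K$ is fixed, then also $Nc_n^2\ge N^{\varepsilon-o(1)}$ for $n\le(1-\varepsilon)n_*$. Now (i) follows from \eqref{G1}, \eqref{G3} and $v_n\le1$.

For (ii), take any sequences $m,n>(1+\varepsilon)n_*$ with $|m-n|\to\infty$, and write $z=z(\omega_1)$. The means $\sqrt Nc_m$ and $\sqrt Nc_n$ tend to zero, and so do $\E z^{2m}$, $\E z^{m+n}$ and $\E z^{2n}$. By dominated convergence, $\E|z|^{2m}$ and $\E|z|^{2n}$ tend to $p_\infty$, and
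\[
\E z^m\overline z^n=a\int_{-\pi/2}^{\pi/2}e^{i(m-n)x}g(a\sin x)\cos x\,dx+o(1).
\]
The last integral is $O(1/|m-n|)$ by one integration by parts. The summands of $\hat c_n$ are bounded, so Lindeberg's theorem applies. It shows that $\sqrt N(\hat c_m,\hat c_n)$ converges in law to a pair of independent circular complex Gaussian variables of variance $p_\infty$. The squared modulus of each is $p_\infty$ times a standard exponential variable. Also $v_m,v_n\to1-p_\infty$ in probability.

Since the sequences were arbitrary, $\E F(\ell_n)$ tends to the stated limit uniformly in $n$. For the same reason, the covariance of $F(\ell_m)$ and $F(\ell_n)$ tends to zero uniformly for $|m-n|\ge(\max\pi_n)^{-1/2}$. The other pairs have total weight $\sum\pi_m\pi_n=o(1)$. Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:minimax}]
Constants are reproduced exactly, so we may assume $f_0=0$. Then the remainder in \eqref{main} is $o(n_*^{-s})$ uniformly on $\mathcal B_s$. The supremum of the main term is $\sup_{n\ge1}n^{-s}\ell_n^{1/2}$.

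For the lower bound, a subsequence argument lets us assume that $K$ converges. Apply Lemma \ref{lem:loss}(ii) with uniform weights on $(1+\varepsilon)n_*<n\le(1+2\varepsilon)n_*$ and with $F(x)=\max(0,x-1+\varepsilon)$. The limit is positive. So, with probability tending to one, some $n$ in this range has $\ell_n>1-\varepsilon$. For fixed $K$, Lemma \ref{lem:loss}(i) bounds the supremum from above by $((1-\varepsilon)n_*)^{-s}$. As $\varepsilon$ is arbitrary, both assertions follow.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:edge}]
(i) The remainder in \eqref{main} is again $o(n_*^{-s})$. Split $\sum\ell_n|f_n|^2$ at $|n|=(1\pm\varepsilon)n_*$, with $\varepsilon$ small. The lowest part is at most $N^{-\varepsilon/2}\|f\|_2^2$. The middle part is at most
\[
\tau_f((1-\varepsilon)n_*)^2-\tau_f((1+\varepsilon)n_*)^2=(O(\varepsilon)+o(1))\,n_*^{-2s}.
\]
For the highest part, take $\pi_n=2|f_n|^2/\tau_f((1+\varepsilon)n_*)^2$. Then $\max\pi_n\to0$, because
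\[
2|f_n|^2=\tau_f(n-1)^2-\tau_f(n)^2=o(n^{-2s}).
\]
By Lemma \ref{lem:loss}(ii) with $F(x)=x$, this part divided by $\tau_f((1+\varepsilon)n_*)^2$ tends to $\Phi(K)$. Letting $\varepsilon\to0$ gives the limit. The integrand of $\Phi$ is strictly decreasing in $p$, and $p$ increases strictly from $0$ to $1$ by Lemma \ref{lem:cn}.

(ii) Fix $n\ge1$. By \eqref{cn}, $Nc_n^2$ lies between two constant multiples of $N^{1-\beta n}$. If $n<1/\beta$, then $\ell_n\to0$ by \eqref{G1}. If $n>1/\beta$, then, since $a\to0$,
\[
\E N|\hat c_n|^2\le Nc_n^2+\E|z(\omega_1)|^{2n}\to0,
\]
and $\ell_n\to1$ by \eqref{G3}. As $0\le\ell_n\le1$ and $\sum|f_n|^2<\infty$, Theorem \ref{thm:main} gives the claim.
\end{proof}

\begin{rem}
The lower bound comes from the combination of a linear readout with drifting oscillators.

(a) For fixed $K>K_c$ and Lipschitz $f$, the nonlinear output $f(\arg r_1)$ has mean square error at most $N^{-1+o(1)}$, averaged also over the frequencies. This follows from Lemma \ref{lem:low}, since $\arg r_1=\eta+\arg R$ and $|\arg R|\le\pi\delta/r_*$.

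(b) Consider instead a fully locked solution $\theta_j=\eta(t)+\bar\omega t+x_j$, where $\bar\omega$ is the sample mean of the frequencies. Full locking is the supercritical regime of the uniform distribution \cite{Pazo}, the other case simulated in \cite{CTS}. Normalize $x_1=0$. The configurations with $\sum_je^{inx_j}=0$ for some $n$ form a null subset of an $(N-1)$-dimensional torus. The smooth map $x\mapsto(\frac KN\sum_k\sin(x_j-x_k))_j=(\omega_j-\bar\omega)_j$ sends it to a null subset of a hyperplane in $\mathbb R^N$. So, for almost every frequency vector, any fully locked solution reproduces all trigonometric polynomials in $\eta(t)+\bar\omega t$ exactly.
\end{rem}

\section{Prediction task}\label{sec:5}

In the prediction task of \cite{CTS}, the target is $u(t+\Delta t)$. For a smooth periodic input whose period is one revolution of $\eta$, the corresponding $f$ is smooth, so Corollary \ref{cor:edge}(i) does not apply. We show that even analyticity need not restore an algebraic rate.

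\begin{thm}\label{thm:pred}
Let $K>K_c$ be fixed, and let $f$ be real with $\log\tau_f(x)\sim-\gamma x$ as $x\to\infty$, where $0<\gamma<\infty$. Then
\[
\Err(f)=\exp\Big(-(\gamma+o(1))\frac{\log N}{\log\log N}\Big),
\]
where $o(1)$ tends to zero in probability. This applies to the input $u(t)=-\cos\Omega t$ with $0<\alpha<\Omega$ and the target $u(t+\Delta t)$, for any fixed $\Delta t$. In that case $\gamma=\xi-\tanh\xi$, where $\xi>0$ and $\cosh\xi=\Omega/\alpha$.
\end{thm}

\begin{proof}
By Lemma \ref{lem:loss}(i), on $G_N$,
\[
\frac{c\,\big(\tau_f((1+\varepsilon)n_*)^2-\tau_f(N)^2\big)}{(\log N)^2}
\le\sum_n\ell_n|f_n|^2\le N^{-\varepsilon/2}\|f\|_2^2+\tau_f((1-\varepsilon)n_*)^2.
\]
We have $\log\log N=o(n_*)$ and $n_*=o(\log N)$. So the logarithmic factor, the negative powers of $N$ and the remainder in \eqref{main} do not affect the exponent. Letting $\varepsilon\to0$ proves the first assertion.

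For the sine wave, put $\kappa=\alpha/\Omega$ and $E=\Omega t$. Then $\eta=E-\kappa\sin E$, which is Kepler's equation. By an integration by parts and Bessel's integral, the $n$-th Fourier coefficient of $e^{\pm iE}$ as a function of $\eta$ is $\pm J_{n\mp1}(n\kappa)/n$ for $n\ge1$. Hence
\[
f_n=-\frac1n\Big(\cos(\Omega\Delta t)\,J_n'(n\kappa)+\frac i\kappa\sin(\Omega\Delta t)\,J_n(n\kappa)\Big).
\]
By Debye's expansions \cite[\S10.19(ii)]{DLMF}, both $J_n(n\kappa)$ and $J_n'(n\kappa)$ are asymptotic to positive constant multiples of $n^{-1/2}e^{-n(\xi-\tanh\xi)}$. This gives the stated value of $\gamma$.
\end{proof}

\end{document}
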